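\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cl}{Corollary}
\newtheorem{nt}{Note}
\newtheorem*{ntn}{Notation}
\newtheorem*{rmk}{Remark}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Separations of Deep Learning from Forests\\ with Arbitrary Leaf Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper proves that small ReLU networks with two hidden layers cannot be replaced by small forests, even with oblique splits, any depth and arbitrary real leaf values. We first give a basic property of leaf values: a forest on the $n$-dimensional cube with $N$ leaves and outputs in $[-1,1]$ can be rebuilt with $(N+n)^{O(\log N)}$ leaves whose values are at most $2N^2$ in magnitude. Two kinds of separation are then proved. The first concerns classification: under a certain product distribution, $3n$ ReLUs compute a Haar wavelet exactly, while every forest with $2^{n^{1/3}}$ leaves has accuracy at most $1/2+o(1)$. The second concerns approximation: for an explicit network of polynomial size and weights, uniform error $1/2$ requires $2^{\Omega((n\log n)^{1/3})}$ leaves, and small mean squared error requires $2^{\Omega(n)}$ leaves when the depth is a prescribed polynomial. Finally, some conclusions are extended to nonconstant leaves and to 3-layer networks.
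\end{abstract}

\section{Introduction}
Deep networks and forests are two of the most successful models of machine learning, and forests are often proposed as a way to open the ``black box'' of networks. Huang \cite{huang} constructed ReLU networks that act as forests of oblique trees, and others that approximate Haar wavelet functions. Such constructions interpret certain networks. Whether they can interpret deep learning in general depends on the converse: is every small network close to a small forest?

There are three kinds of related results. The first kind translates trees into networks \cite{sethi,biau,huang}, or networks into exponentially large trees \cite{aytekin}. The second gives lower bounds for restricted models: axis-parallel trees and forests \cite{bengio,lyu}, and, on Boolean inputs, oblique trees of small depth or rank \cite{nisan,turan,cmms} and single intersections of halfspaces \cite{kane}.

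The third kind separates depths without restricting weights. Counting oscillations along a line \cite{telgarsky} separates forests from networks of growing depth, but gives only polynomial bounds for polynomial-size networks of constant depth. The bounds of \cite{eldan,zhu} concern sums of ridge functions, which cover trees with one split. A general forest is a limit of ReLU networks with two hidden layers, so Safran's depth hierarchy \cite{safran}, proved on domains of exponential radius, also bounds forests. However, that route cannot apply to a target which itself has two hidden layers.

This paper treats such targets, with no bound on the leaf values. The difficulty is cancellation. Even if every leaf is almost uncorrelated with the target, huge values of opposite signs might combine to reproduce it. We show that such cancellation can be removed from any forest with bounded output, at quasi-polynomial cost (Section 3). We then prove exponential lower bounds for classification (Section 4) and for function approximation (Section 5), and generalize two of them (Section 6). To our knowledge, these are the first superpolynomial separations of networks with two hidden layers from unrestricted oblique forests.

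\section{Preliminaries}
\subsection{Forests and the target network}
The input space is $\Omega=[-\frac12,\frac12]^n$. Each internal node of a \emph{tree} compares a nonconstant affine function with zero, and each leaf carries a real value. A \emph{forest} is a finite sum of trees, and its \emph{size} is its total number of leaves. A forest $g$ classifies $x$ as $+1$ if $g(x)\ge0$ and as $-1$ otherwise. This includes averaging, boosting and weighted voting.

\begin{nt}
Logarithms have base 2, and $e(t)=e^{2\pi it}$. The Fourier transform is $\hat f(\xi)=\int f(x)e(-\xi\cdot x)\,dx$. The norms of a forest are taken on $\Omega$, with $\|g\|_\infty$ the essential supremum.
\end{nt}
\begin{nt}
Polytopes are convex, bounded and of full dimension in the space under discussion. Except in Section 3, $n$ is larger than an absolute constant.
\end{nt}

Let $L\ge n^8$ be an even integer. The target of Section 5 is
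\[
F_L(x)=1-4\dist(L\|x\|_1,\mathbb Z).
\]
With $\rho(t)=\max(t,0)$ we have $\|x\|_1=\sum_i(\rho(x_i)+\rho(-x_i))$, and on $\Omega$
\[
F_L(x)=1-4L\rho(\|x\|_1)+8L\sum_{j=1}^{nL-1}(-1)^{j+1}\rho\Big(\|x\|_1-\frac j{2L}\Big).
\]
So $F_L$ is a network with hidden layers of $2n$ and $nL$ ReLUs and parameters at most $8L$ in magnitude. For $L=2n^8$ its size and weights are polynomial.

Let $f_j(x)=e(jL\|x\|_1)$ on $\Omega$, and $f_j=0$ elsewhere. The Fourier series of the triangle wave gives
\begin{equation}\label{series}
F_L=\sum_{j\in\mathbb Z,\ j\text{ odd}}\frac4{\pi^2j^2}f_j,
\end{equation}
and these coefficients sum to 1. Since $L$ is even, $L\|x\|_1$ is uniform modulo 1 when $x$ is uniform in $\Omega$. Hence the $f_j$ are orthonormal and $\|F_L\|_2^2=1/3$.

By Plancherel's theorem, $|\hat f_j(\xi)|^2=\prod_i p_j(\xi_i)$ for an even probability density $p_j$. Integrating separately over $[-\frac12,0]$ and $[0,\frac12]$ shows that
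\begin{equation}\label{spec}
\sqrt{p_j(\tau)}\le\frac1{\pi|\tau-jL|}+\frac1{\pi|\tau+jL|}.
\end{equation}
For odd $j$, \emph{every interval of length $8n^4$ has $p_j$-mass at most $1/2$}. If the interval misses 0, this follows from evenness. Otherwise it lies in $[-L/2,L/2]$, where $p_j\le4/L^2$.

\subsection{Integrals over a single region}
We next show that one leaf has very little correlation with $f=f_j$, for any odd $j$.

\begin{ntn}
Put $\varepsilon=n^{-2}$ and $\beta=2^{1-n/4}$. For a polytope $Q$ and $y\in Q$, let $Q_y=(1-\varepsilon)Q+\varepsilon y\subseteq Q$.
\end{ntn}

\begin{lem}\label{smooth}
Let $Q\subseteq\Omega$ be a polytope, and let $Y$ be the mean of $n$ independent uniform points of $Q$. Then $\big|\mathbb E\int_{Q_Y}f\big|\le\beta$.
\end{lem}
\begin{proof}
We may assume $\vol Q\ge2^{-n}$, since $|f|\le1$. Let $X$ be uniform in $Q$, and put
\[
\chi(\xi)=\mathbb E\,e(-\xi\cdot X),\qquad w(\xi)=\max_{x,x'\in Q}\xi\cdot(x-x').
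\]
For $\xi\ne0$, the density of $\xi\cdot X$ is unimodal by Brunn's theorem. It is at most $n/w(\xi)$, because $Q$ contains the two cones joining any section orthogonal to $\xi$ to the extreme points in the directions $\pm\xi$. Its total variation is thus at most $2n/w(\xi)$, and integration by parts gives
\begin{equation}\label{decay}
|\chi(\xi)|\le\frac n{\pi w(\xi)}.
\end{equation}

Now draw $\xi$ from the density $|\hat f|^2$. We claim that
\begin{equation}\label{wide}
\Pr[w(\xi)\le n^4]\le2^{-n/2}.
\end{equation}
Let $d_i\le1$ be the largest $i$th coordinate of a vector in $Q-Q$ whose coordinates after the $i$th vanish, and let $u^i$ attain it. Consider the projection of $Q$ to the coordinates $i,\dots,n$. Its fibres in direction $i$ have length at most $d_i$, so Fubini's theorem gives $\vol Q\le\prod_i d_i$. Hence at least $n/2$ indices have $d_i\ge1/4$. For each of them, the condition $|\xi\cdot u^i|\le n^4$ confines $\xi_i$ to an interval of length $8n^4$ determined by $\xi_1,\dots,\xi_{i-1}$. This has conditional probability at most $1/2$, which proves (\ref{wide}).

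The function $\varphi(x)=\Pr[x\in Q_Y]$ has Fourier transform $\widehat{1_{(1-\varepsilon)Q}}(\xi)\,\chi(\xi/n^3)^n$. By (\ref{decay}), $|\chi(\xi/n^3)|\le1/2$ when $w(\xi)>n^4$. Plancherel's theorem and Cauchy--Schwarz now give
\[
\Big|\int f\varphi\Big|^2\le\int|\hat f(\xi)|^2|\chi(\xi/n^3)|^{2n}\,d\xi\le2^{-n/2}+4^{-n}\le\beta^2.\qedhere
\]
\end{proof}

\begin{lem}\label{poly}
If a polytope $Q\subseteq\Omega$ has at most $m$ facets, then for every integer $k\ge0$,
\[
\Big|\int_Qf\Big|\le n^{-k}\vol Q+\beta(m+k)^k.
\]
The same bound holds with $F_L$ in place of $f$.
\end{lem}
\begin{proof}
Use induction on $k$; the case $k=0$ is trivial. For $y$ interior to $Q$ and a facet $G$ of $Q$, let
\[
Q_{y,G}=\{y+s(z-y):z\in G,\ 1-\varepsilon\le s\le1\}.
\]
These polytopes tile $Q\setminus Q_y$ up to null sets, so their total volume is at most $n\varepsilon\vol Q=n^{-1}\vol Q$. Each has at most $m+1$ facets: two parallel to $G$, and one for each of the at most $m-1$ facets of $G$. By induction,
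\[
\Big|\int_{Q\setminus Q_y}f\Big|\le n^{-k}\vol Q+m\beta(m+k)^{k-1}.
\]
Average over $y=Y$, add the bound of Lemma \ref{smooth}, and use $1+m(m+k)^{k-1}\le(m+k)^k$. The statement for $F_L$ follows from (\ref{series}).
\end{proof}

\begin{rmk}
The repeated division of the boundary layer is in the spirit of a Whitney decomposition. The resulting bound resembles the correlation bound between parity and CNF formulas \cite{hastad14}.
\end{rmk}

\section{A basic property of leaf values}
Summing Lemma \ref{poly} over the leaves is useless when their values are huge. This section shows how to choose other leaves whose values are controlled by the output.

\subsection{The two-dimensional case}
Cut a square into vertical strips $T_1,\dots,T_q$. Let $g_j$ be the indicator of $T_j\cup T_{j+1}\cup T_{j+3}$, omitting indices above $q$; it is a tree with at most five leaves. Then $1_{T_1}=\sum_jc_jg_j$ holds only when $c_j$ is the coefficient of $z^{j-1}$ in $1/(1+z+z^3)$, and these numbers grow exponentially. So a bounded output does not bound the leaf values.

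It does bound the \emph{jumps}. Fix a point $y$. The output at $x$ is the output at $y$ plus the jumps met along the segment from $y$ to $x$. Each piece of a dividing line with a constant jump thus contributes that jump times the indicator of its shadow, which is a convex polygon.

In higher dimension, the jump across a hyperplane is itself a forest on that hyperplane. Repeating the construction through all $n$ dimensions could give about $N^n$ pieces for $N$ leaves. We avoid this by distinguishing two cases. If a hyperplane bounds few leaves, its jump has few terms. If it bounds many, we cut along it, and many leaves disappear on one side. The recursion then has only $O(\log N)$ levels.

\subsection{The $n$-dimensional case}
\begin{ntn}
Given a finite set $\mathcal H$ of hyperplanes in an affine space, a \emph{cell} is a full-dimensional intersection of closed halfspaces bounded by members of $\mathcal H$. A cell may be crossed by other members of $\mathcal H$.
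\end{ntn}

\begin{lem}\label{reduce}
Let $m\ge1$ and $t\ge0$ be integers with $|\mathcal H|\le m$. Let $P_1,\dots,P_N$ be cells, where $N<(3/2)^t$, and let $C$ be a bounded cell. Suppose that $h=\sum_jc_j1_{P_j}$ satisfies $|h|\le B$ almost everywhere on $C$. Then
\[
h1_C=\sum_ia_i1_{Q_i}\quad\text{almost everywhere},
\]
where there are at most $(4m)^t$ terms, $|a_i|\le2^tB$, and each $Q_i\subseteq C$ is a polytope with at most $tm$ facets.
\end{lem}
\begin{proof}
Use induction on $t$, for all dimensions at once. If $t=0$, then $h=0$ and the empty sum works. If $t\ge1$ and the space is a single point, with counting measure, one term works. Assume that neither case holds.

Call a closed halfspace bounded by a member of $\mathcal H$ \emph{popular} if it contains more than $N/3$ of the $P_j$. List the popular halfspaces as $S_1,\dots,S_r$, where $r\le2m$. Up to null sets, $C$ is partitioned into
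\[
C_0=C\cap S_1\cap\dots\cap S_r,\qquad
C_i=C\cap S_1\cap\dots\cap S_{i-1}\cap\overline{S_i^{\,c}}\quad(1\le i\le r).
\]
Discard those with empty interior; the others are cells.

First consider $C_i$ with $i\ge1$. Every $P_j\subseteq S_i$ meets $C_i$ in a null set, so at most $2N/3$ terms of $h$ remain. The induction hypothesis applies with $t-1$.

Now consider $C_0$. Let $H\in\mathcal H$ meet its interior. Then neither side of $H$ is popular. Fix an interior point $y$ of $C_0$ on no member of $\mathcal H$. For $z\in H$ on no other member of $\mathcal H$, let $h_H(z)$ be the jump of $h$ when $H$ is crossed at $z$ from the side of $y$.

The indicator of $P_j$ can jump at $z$ only if $H$ bounds one of its defining halfspaces. In that case $P_j$ lies on one side of $H$ and contributes $\pm c_j1_{P_j\cap H}(z)$, with a sign independent of $z$. Hence $h_H$ is almost everywhere a combination of at most $2N/3$ cells of the arrangement that $\mathcal H$ induces on $H$. Since $h$ is locally constant off the hyperplanes, $|h_H|\le2B$ almost everywhere on the cell $C_0\cap H$. By induction inside $H$,
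\[
h_H1_{C_0\cap H}=\sum_ia_{H,i}1_{Q_{H,i}}\quad\text{almost everywhere on }H.
\]
Here there are at most $(4m)^{t-1}$ terms, $|a_{H,i}|\le2^tB$, and each $Q_{H,i}$ has at most $(t-1)m$ facets.

For almost every $x\in C_0$, the segment $[y,x]$ lies in the interior of $C_0$, crosses the hyperplanes one at a time, and avoids the exceptional null set of each. Adding up the jumps gives
\[
h(x)=h(y)+\sum_H\sum_ia_{H,i}\,1\big[\,[y,x]\cap Q_{H,i}\ne\emptyset\,\big].
\]
The shadow $\{x\in C_0:[y,x]\cap Q_{H,i}\ne\emptyset\}$ is obtained from the part of $C_0$ beyond $H$, which is a cell, by imposing one halfspace through $y$ for each facet of $Q_{H,i}$. It is therefore a polytope with at most $tm$ facets. The term $h(y)1_{C_0}$ also has the required form.

In total there are at most $(2m+m)(4m)^{t-1}+1\le(4m)^t$ terms.
\end{proof}

\begin{thm}\label{basic}
Let $g$ be a forest of size $N$ with arbitrary real leaf values. Put $m=N+2n$ and $t=\lfloor\log_{3/2}N\rfloor+1$. Then $g=\sum_ia_i1_{Q_i}$ almost everywhere on $\Omega$, with at most $(4m)^t$ polytopes $Q_i\subseteq\Omega$, each having at most $tm$ facets, and
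\[
|a_i|\le2^t\|g\|_\infty\le2N^2\|g\|_\infty.
\]
\end{thm}
\begin{proof}
Let $\mathcal H$ consist of the splitting hyperplanes and the $2n$ hyperplanes bounding $\Omega$. Up to a null set, each leaf region is a cell or is empty. Apply Lemma \ref{reduce} with $C=\Omega$.
\end{proof}

\begin{rmk}
A multiple of the indicator of a polytope with $q$ facets is a tree with $q+1$ leaves. For $N\ge2$, Theorem \ref{basic} therefore gives a forest of size $(N+n)^{O(\log N)}$.
\end{rmk}

\begin{rmk}
The closest statement we know concerns Boolean functions. By Knop et al.\ \cite{knop}, the coefficients of a multilinear polynomial representing such a function are quasi-polynomially bounded in its numbers of monomials and variables. Boolean variables can be changed independently, whereas the splits of a forest cannot; the shadows make up for this.
\end{rmk}

\section{Two-category classification by forests}
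The categories in this section are given by the Haar wavelet $\psi(x)=\prod_i\operatorname{sign}x_i$. Let $\mathcal D$ be the distribution of the point with coordinates
\[
x_i=\sigma_i2^{-1-\tau_i},
\]
where $\sigma_i$ is a uniform sign, $\tau_i$ is uniform in $[0,n^4]$, and all are independent. Spreading inputs over distant scales to weaken linear tests is an old idea in decision tree complexity; compare \cite{moran}. We use two published results.

\begin{itemize}
\item H\aa stad's switching lemma \cite{hastad86}, in the form of \cite[Section 4.4]{odonnell}: leave each variable of a CNF of width $k$ free with probability $p$, and fix the others uniformly. The restricted function has decision tree depth at least $s$ with probability at most $(5pk)^s$.
\item Aspnes et al.\ \cite{abfr}: the sign of a real polynomial of degree at most $s<q$ on $\{\pm1\}^q$ differs from parity on at least $\sum_{i\le(q-s-1)/2}\binom qi$ points. For $s\ge1$, this is a fraction $1/2-O(s/\sqrt q)$.
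\end{itemize}

\begin{lem}\label{junta}
Let $\ell(x)=a_0+\sum_ia_ix_i$ be nonconstant, and let $k\ge1$. With probability at least $1-n^{1-k}-O(n^24^{-n})$ over $\tau$, the sign of $\ell(x)$ depends on at most $k$ of the $\sigma_i$.
\end{lem}
\begin{proof}
Consider only indices $i\ge1$ with $a_i\ne0$. Put
\[
z_i=|a_i|2^{-1-\tau_i},\qquad z=\max_iz_i,\qquad\eta=2^{-3n},\qquad J=\{i:z_i\ge\eta z\}.
\]
If $|J|>k$, there are an index $i_0$ and $k$ further indices $i$ with $\log z_i\in[\log z_{i_0}-3n,\log z_{i_0}]$. This has probability at most $n^{k+1}(3n/n^4)^k\le n^{1-k}$.

Next fix $\sigma$, an index $i$, and all $\tau_j$ with $j\ne i$. Then $\ell(x)=c\pm z_i$ for a constant $c$. The inequality $|\ell(x)|\le2n\eta z_i$ forces $(1-2n\eta)z_i\le|c|\le(1+2n\eta)z_i$, which confines $\tau_i$ to an interval of length $O(n\eta)$. Take a union bound over $\sigma$ and $i$. Except with probability $O(n^24^{-n})$, we have $|\ell(x)|>2n\eta z$ for every $\sigma$.

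Changing the signs outside $J$ changes $\ell(x)$ by at most $2n\eta z$. So, outside the two exceptional events, the sign of $\ell(x)$ depends only on the at most $k$ signs indexed by $J$.
\end{proof}

\begin{thm}\label{haar}
A network with two hidden layers and $3n$ ReLUs equals $\psi$ on the support of $\mathcal D$. For every forest $g$, of any depth and with any leaf values, the following hold.
\begin{enumerate}
\item If its size is at most $2^{n^{1/3}}$, it classifies $x\sim\mathcal D$ as $\psi(x)$ with probability at most $1/2+O(1/\sqrt{\log n})$.
\item If its size is at most $2^{\sqrt{n\log n}/5}$, then $\mathbb E_{\mathcal D}(\psi-g)^2\ge1-o(1)$.
\end{enumerate}
\end{thm}
\begin{proof}
With $K=2^{n^4+1}$, we have $\rho(Kx_i)-\rho(Kx_i-1)=1[x_i>0]$ on the support. The sum of these indicators lies in $\{0,\dots,n\}$ and determines $\psi$. A second layer of $n$ ReLUs interpolates the required values.

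Let $2^u$ be the size bound in either statement, and put
\[
k=\lceil u/\log n\rceil+2,\qquad p=\frac1{10k},\qquad s=\lceil u+\log n\rceil.
\]
By Lemma \ref{junta} and a union bound, with probability $1-O(1/n)$ over $\tau$, every split depends on at most $k$ signs. Every leaf indicator is then a CNF of width $k$ in $\sigma$.

Apply a random restriction with parameter $p$. Except with probability $2^u2^{-s}\le1/n$, every leaf indicator has decision tree depth less than $s$, and hence polynomial degree less than $s$. By Chebyshev's inequality, the number $q$ of free signs is at least $n/(20k)$ except with probability $O(k/n)$.

So, with probability $1-O(k/n)$, the forest becomes a polynomial of degree at most $s$ in $q\ge n/(20k)$ uniform signs, whatever its leaf values are. The wavelet becomes their parity or its negative.

For the first statement, add a small positive constant to this polynomial to remove its zeros without changing the classification. The bound of \cite{abfr} then applies, and
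\[
s/\sqrt q=O\big(u^{3/2}/\sqrt{n\log n}\big)=O(1/\sqrt{\log n}).
\]
For the second, $20ks=(4/5+o(1))n$, so $s<q$. The polynomial is then orthogonal to parity, and the conditional mean squared error is at least 1.
\end{proof}

\begin{rmk}
The network of Theorem \ref{haar} has weights with polynomially many bits, and $\mathcal D$ is far from uniform. The next section uses weights of polynomial magnitude and the uniform distribution.
\end{rmk}

\section{Function approximations by forests}
Lower bounds on the uniform cube with unrestricted coefficients are known for sums of ridge functions \cite{zhu}. A leaf of a forest, however, may depend on all $n$ directions and have exponentially many facets. Theorem \ref{basic} lets us handle this.

\begin{thm}\label{uniform}
Put $u=\frac15(n\log n)^{1/3}$. Every forest $g$ of size at most $2^u$, of any depth and with any leaf values, satisfies
\begin{equation}\label{corr}
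\Big|\int_\Omega F_Lg\Big|\le2^{1-2u^2}\|g\|_\infty.
\end{equation}
Consequently $\|F_L-g\|_\infty>1/2$. Moreover, $\|F_L-g\|_2^2\ge1/3-o(1)$ whenever $\|g\|_\infty\le2^{u^2}$.
\end{thm}
\begin{proof}
In Theorem \ref{basic} we have $m\le2^{u+1}$ and $t\le2u$, so
\[
\sum_i|a_i|\le(8m)^t\|g\|_\infty\le2^{3u^2}\|g\|_\infty.
\]
Take $k=\lceil5u^2/\log n\rceil\le6u^2/\log n$. Then $tm+k\le2^{2u}$, and hence
\[
(tm+k)^k\le2^{12u^3/\log n}\le2^{n/10}.
\]
Lemma \ref{poly} gives
\[
\Big|\int_{Q_i}F_L\Big|\le2^{-5u^2}+2^{1-n/4+n/10}\le2^{1-5u^2}
\]
for every $i$, and (\ref{corr}) follows.

The last statement follows from $\|F_L-g\|_2^2\ge1/3-2\int F_Lg$. If $\|F_L-g\|_\infty\le1/2$, then $\|g\|_\infty\le3/2$ and $\|F_L-g\|_2^2\le1/4$, which contradicts that statement.
\end{proof}

\begin{rmk}
For polynomial $L$, the exponent $1/3$ cannot be raised above $1/2$. Split the coordinates into blocks of size at most $q$, and round the $\ell_1$ norm of each block up to a multiple of $1/(8nL)$. This changes $F_L$ by at most $1/2$. The indicator that a rounded norm has a given value is a difference of indicators of two $\ell_1$ balls, each defined by at most $2^q$ inequalities. Multiplying out gives $O(n^2L)^{\lceil n/q\rceil}$ trees with at most $n2^q+1$ leaves each. For $q=\lceil\sqrt{n\log n}\rceil$, the size is $2^{O(\sqrt{n\log n})}$.
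\end{rmk}

The trees in this remark are exponentially deep. For polynomial depth we now prove a stronger bound on the mean squared error, with no condition on the output. The next lemma is a form of the relations of Varchenko and Gelfand \cite{vg}.

\begin{lem}\label{local}
Let $B$ be a cube, and let $\ell_1,\dots,\ell_D$ be nonconstant affine functions. Suppose that no $k$ of them with linearly independent gradients have a common zero in $B$. Then every function of the indicators $1[\ell_i>0]$ agrees almost everywhere on $B$ with a polynomial of degree less than $k$ in them.
\end{lem}
\begin{proof}
Take any $k$ of the functions. They map $B$ to a convex subset of $\mathbb R^k$. A convex set meeting every open orthant has 0 in its interior, since no closed halfspace bounded by a hyperplane through 0 meets them all. That would give independent gradients and a common zero, so some strict sign pattern does not occur on $B$. The indicator of this pattern vanishes almost everywhere on $B$. Expanding it expresses the product of the $k$ indicators by terms of lower degree. Apply these relations repeatedly to a multilinear polynomial for the given function.
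\end{proof}

\begin{thm}\label{mse}
Let $g$ be a forest of size $N\le2^{n/10}$ and depth $D\le L^{1/8}$, with any leaf values. Then $\|F_L-g\|_2^2>0.3$.
\end{thm}
\begin{proof}
We construct a function $\mu$ that is close to $f=f_1$ and satisfies $\int\mu g=0$ exactly. Put
\[
m=\max(n,D),\qquad r=m^{-4},\qquad k=\lfloor n/(4\log m)\rfloor.
\]
Since $D\le N$, we have $k\ge1$ and $2^{n/8}\le m^k\le2^{n/4}$. Also $rL\ge n^4$.

First we describe $g$ locally. Call $x$ \emph{good} if the cube $B_x=x+[-r,r]^n$ lies in $\Omega$ and contains no common point of $k$ splitting hyperplanes with independent normals from one root-to-leaf path. Let $G$ be the set of good points.

On the intersection of $k$ such hyperplanes, some $k$ coordinates are affine functions of the others with slopes at most 1 in magnitude. To see this, choose a largest $k\times k$ minor and use Cramer's rule. The points of $\Omega$ within $\ell_\infty$ distance $r$ of this intersection therefore have volume at most $(2nr)^k$. Hence
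\begin{equation}\label{bad}
\vol(\Omega\setminus G)\le2nr+Nm^k(2nr)^k\le2nr+Nm^{-k}=o(1).
\end{equation}
Let $\mathcal W$ be the family of subspaces spanned by fewer than $k$ normals from one path, so that $|\mathcal W|\le Nm^k$. For good $x$, Lemma \ref{local} writes $g$ almost everywhere on $B_x$ as a finite sum of bounded functions, each depending only on the orthogonal projection to some $W\in\mathcal W$.

Next we construct a kernel that annihilates all such functions. Let $b$ be the Fourier transform of a fixed smooth even probability density supported in $[-\frac12,\frac12]$. Thus $b$ is real and Lipschitz, $|b|\le b(0)=1$, and $\tau b(\tau)$ is bounded. Define
\[
a(\tau)=\frac{b(r(\tau-L))+b(r(\tau+L))}{\sqrt2},\qquad
v_1(\tau)=a(\tau)\,(1,\tau/L),\qquad
v(\xi)=\bigotimes_{i=1}^nv_1(\xi_i).
\]
Let $U\subseteq\mathbb R^{2^n}$ be the span of the vectors $v(\xi)$ with $\xi\in\bigcup\mathcal W$. On a subspace of dimension at most $k$, the vector $v(\xi)$ is a scalar multiple of a vector-valued polynomial of degree at most $n$ in at most $k$ variables. Therefore
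\begin{equation}\label{dim}
\dim U\le Nm^k(n+1)^k\le Nm^{3k}\le2^{0.85n}.
\end{equation}

Put $M(\xi)=\dist(v(\xi),U)^2$. This is a polynomial times $\prod_ia(\xi_i)^2$, so $M=\hat\nu$ for a smooth function $\nu$ supported in $[-r,r]^n$. Since $M$ vanishes on each $W\in\mathcal W$, the marginal of $\nu$ on $W$ is zero. Thus $\int\nu(z)g(x+z)\,dz=0$ for every good $x$. It follows that $\mu=\nu*(f1_G)$ is supported in $\Omega$ and $\int\mu g=0$.

It remains to compare $\mu$ with $f$. For $\tau\ge0$, the length of $(1,\tau/L)$ is at most both $\sq2+|\tau-L|/L$ and $(\tau+L)/L$. Use the first bound on the first term of $a$ and the second on the second. By symmetry this gives $\|v_1(\tau)\|\le1+O(1/(rL))$ for all $\tau$, so $0\le M\le2$.

If $\sigma=\pm1$ and $|\tau-\sigma L|\le n^2$, then $v_1(\tau)=(1,\sigma)/\sqrt2+O(n^{-2})$. For $\sigma\in\{\pm1\}^n$ we therefore have
\[
\|v(\xi)-e_\sigma\|=O(1/n)\quad\text{on the box }\|\xi-L\sigma\|_\infty\le n^2,
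\]
where the vectors $e_\sigma=\bigotimes_i\big((1,\sigma_i)/\sqrt2\big)$ form an orthonormal basis. On this box $1-M=\|\Pi e_\sigma\|^2+O(1/n)$, where $\Pi$ is the orthogonal projection to $U$.

Under the density $|\hat f|^2$, each box has mass at most $2^{-n}$ by symmetry. By (\ref{spec}), the complement of their union has mass $O(1/n)$. Since $\sum_\sigma\|\Pi e_\sigma\|^2=\dim U$, (\ref{dim}) gives
\[
\|\nu*f-f\|_2^2=\int(1-M)^2|\hat f|^2\le2^{-n}\dim U+O(1/n)=o(1).
\]
Also $\|\mu-\nu*f\|_2\le2\vol(\Omega\setminus G)^{1/2}=o(1)$ by (\ref{bad}).

So $\operatorname{Re}\mu$ is orthogonal to $g$ and within $o(1)$ of $\operatorname{Re}f$. We have $\int F_L\operatorname{Re}f=4/\pi^2$ by (\ref{series}), and $\|\operatorname{Re}f\|_2^2=1/2$. By Cauchy--Schwarz,
\[
\|F_L-g\|_2^2\ge\frac{(\int F_L\operatorname{Re}\mu)^2}{\|\operatorname{Re}\mu\|_2^2}\ge\frac{32}{\pi^4}-o(1)>0.3.\qedhere
\]
\end{proof}

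\begin{rmk}
For each polynomial bound on the depth, Theorem \ref{mse} gives a polynomial-size network that requires $2^{\Omega(n)}$ leaves. This order is optimal for $F_L$: one tree can read the $n$ signs and then locate $\|x\|_1$ by binary search.
\end{rmk}

\begin{rmk}
The count (\ref{dim}) is a form of the partial derivative method \cite{nw}, and Zhu and Ren \cite{zhu} use a related tensor rank test for ridge functions. Lemma \ref{local} is what lets it reach leaves that depend on every direction.
\end{rmk}

\section{Generalizations to nonconstant leaves}
As in \cite{huang}, a 3-layer network means one with a single hidden layer. Such a network is a forest with nonconstant leaves, and two of the theorems extend to this setting.

\begin{cl}
The lower bounds of Theorem \ref{haar} hold when each leaf carries an affine function. In particular, a 3-layer ReLU network with at most $2^{n^{1/3}-1}$ hidden units and arbitrary weights classifies $\psi$ under $\mathcal D$ with accuracy at most $1/2+o(1)$.
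\end{cl}
\begin{proof}
For fixed $\tau$, an affine function has degree at most one in $\sigma$. The restricted leaf indicators have degree less than $s$, so the restricted forest still has degree at most $s$. A ReLU is a tree with two affine leaves.
\end{proof}

\begin{cl}
Theorem \ref{mse} holds when each leaf carries a measurable function of one linear form that is bounded on $\Omega$, such as an affine function or a sigmoid unit.
\end{cl}
\begin{proof}
Add the direction of this linear form to each subspace of $\mathcal W$ arising from that leaf. There are still at most $Nm^k$ subspaces, each of dimension at most $k$, so (\ref{dim}) and the rest of the proof are unchanged.
\end{proof}

\section{Summary}
Theorem \ref{basic} shows that large leaf values give a forest with bounded output at most a quasi-polynomial advantage. Networks with two hidden layers have an exponential advantage over unrestricted forests, both in classification and in uniform approximation. An interpretation of deep learning by small forests is therefore possible only for special networks.

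Two questions are not settled here. The exponent of $n$ for uniform approximation of $F_L$ is only located between $1/3$ and $1/2$. Also, for mean squared error under the uniform distribution, Theorems \ref{uniform} and \ref{mse} do not cover forests that have both depth above $L^{1/8}$ and exponentially large outputs on some region.

\end{document}
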